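# How Many Units Must Leave Their Valve Points? Sharp Bounds on the Cost of Valve-Point Loading in Economic Dispatch

Claude

*Autonomous unpublished manuscript*

***Abstract*—Computed optima of the economic load dispatch problem (ELDP) with valve-point effects typically have every unit but one at a valve point or a capacity limit. Yet a global optimum can have arbitrarily many units elsewhere. We determine how much is lost by allowing only $k$ such swing units. Consider quadratic costs $ap^2+bp+c$ plus a rectified sine of amplitude $d$ and frequency $e$, operating ranges made of whole arches of the sine, and $m$ linear coupling constraints. Let $\alpha$ bound the ratios $a/(de^2)$ and let $d$ bound the amplitudes. If $\alpha>1/\pi$, the loss can grow linearly with the number of units, for every fixed $k$. If $\alpha\le1/\pi$, the worst-case loss over fleets of all sizes with $k=m$ is exactly $md\,\eta(\alpha)$. If $\alpha<1/\pi$, the worst-case loss is $(1+O(m/k))\,d\alpha\,w(\alpha)^2m^2/k$ as $k/m\to\infty$. The functions $\eta$ and $w$ are explicit, with $\eta(\alpha)\sim16\alpha^3/3$ and $w(\alpha)\sim6\alpha$ for small $\alpha$. The upper bounds extend to a truncated last arch that is not too short. On the 13-unit benchmark, one swing unit loses less than 0.00013 \$/h, at any demand and for any number of copies of the system.**

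***Index Terms*—economic dispatch, global optimization, Lewis weights, sparse solutions, valve-point effect.**

## I. Introduction

The economic load dispatch problem (ELDP) asks for the cheapest way to share a demand among generating units. The valve-point effect (VPE) adds a ripple to each cost curve, usually modeled by a rectified sine [1]. An old operating rule, *valve-point loading* [2], places all units but one at the bottom of a ripple and lets the remaining *swing unit* close the balance.

The rule is not exact, because the cost is convex in a narrow region on each side of a valve point. Zhan et al. [3] classified the local minima with these regions in view and built a search method on their analysis [4]. Absil, Sluysmans and Stevens [5], following [6], certify global optima through a sequence of mixed-integer quadratic programs. Their 13-unit and 40-unit solutions each have one swing unit, but they single out a 3-unit optimum with two units away from valve points (one of the two is at its capacity limit). This raises a question: how many swing units does a fleet need, and what does it cost to allow fewer?

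The closest quantitative answer known to us comes from the Shapley–Folkman bounds on the duality gap [7], [8]. With $m$ coupling constraints and sufficiently strong ripples, they give a dispatch with $m$ swing units whose excess cost is at most about $m$ ripple amplitudes. On the 13-unit system this is about 300 \$/h. They do not say what further swing units achieve.

In this paper, we answer the question for the rectified sine and linear coupling constraints. The governing ratio is $\alpha=a/(de^2)$, which is below $0.006$ on the 13-unit system. The main results are the following.

(i) For ranges made of whole arches, the loss is bounded independently of the fleet size if and only if $\alpha\le1/\pi$. In that regime, $m$ swing units lose at most an amount of order $md\alpha^3$, and we find the exact worst case (Theorems 5 and 10).

(ii) For $\alpha<1/\pi$, the worst-case loss with $k$ swing units has order $m^2/k$, and we find its leading constant (Corollary 8 and Theorem 10).

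(iii) The second result rests on a property of *every* global optimum: the suitably scaled and truncated distances of all units to their valve points or limits have a sum bounded independently of the fleet size (Theorem 6). This holds for any piecewise-concave VPE term that satisfies an explicit nonconvexity assumption.

The proof of (i) applies the vertex argument of [8] to a concave under-approximation instead of the convex envelope. For (iii), we let one unit move far enough to profit from concavity, and we spread the resulting imbalance over the others. The unit and the spreading are chosen by Lewis's change of density [9]. The passage from (iii) to (ii) is a deterministic form of Maurey's sparsification argument [10].

Section II states the problem and Section III prepares the tools. Upper bounds are proved in Section IV. Section V gives the matching examples and evaluates the bounds on a benchmark, and Section VI concludes.

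## II. Problem Statement

Unit $i\in\{1,\dots,n\}$ has an operating range $[p_i^{\min},p_i^{\max}]$ of positive length and a cost
$$f_i(p_i)=a_ip_i^2+b_ip_i+c_i+f_i^{\rm VPE}(p_i),\qquad a_i>0.$$
The term $f_i^{\rm VPE}$ is continuous, and it is concave between consecutive points of a finite set of kink points. The *singular points* of the unit are its two capacity limits and the kink points between them. The closed interval between two consecutive singular points is an *arch*.

Our main example is the rectified sine
$$f_i^{\rm VPE}(p_i)=d_i\,|\sin(e_i(p_i-p_i^{\min}))|,\qquad d_i,e_i>0. \tag{1}$$
For this model we set $\alpha_i=a_i/(d_ie_i^2)$, and we let $L_i\in(0,\pi]$ be $e_i$ times the length of the last arch. All other arches have length $\pi/e_i$. The range consists of *whole arches* if $L_i=\pi$.

We consider the problem
$$\min_{p\in\mathbb R^n}\ f(p):=\sum_{i=1}^n f_i(p_i)\quad\text{subject to}\quad Ap\in\mathcal C,\quad p_i^{\min}\le p_i\le p_i^{\max}\ \ \forall i. \tag{2}$$
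Here $A$ has rank at most $m\ge1$, the set $\mathcal C$ is closed, and the problem is assumed feasible. The lossless static ELDP of [5] is the case $A=(1,\dots,1)$, $\mathcal C=\{p_D\}$, $m=1$. Area balances and linearized limits on monitored lines give larger $m$.

A *swing unit* of a dispatch is a unit whose output is not a singular point. Let $\check f$ be the optimal value of (2). Let $\check f_k$ be the least cost of a feasible dispatch with at most $k$ swing units, or $+\infty$ if there is none. The quantity of interest is the *loss*
$$E_k=\check f_k-\check f.$$

## III. Proposed Approach

Our arguments modify a dispatch while keeping $Ap$ fixed and each unit on its arch.

### A. Shape of an Arch

Take model (1) and an arch with left end $v$, and put $\theta=e_i(p_i-v)$. On this arch, $f_i$ is an affine function plus $d_i\Delta_{\alpha_i}(\theta)$, where
$$\Delta_\alpha(\theta)=\alpha\theta^2+\sin\theta-\theta=\theta^2(\alpha-\sigma(\theta)),\qquad \sigma(\theta)=\frac{\theta-\sin\theta}{\theta^2}.$$
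The function $\sigma$ extends smoothly to $0$, with $\sigma(0)=0$ and $\sigma'(0)=1/6$. On $(0,\pi)$,
$$\sigma'(\theta)=2\theta^{-3}\cos^2(\theta/2)\,\bigl(2\tan(\theta/2)-\theta\bigr)>0.$$
Hence $\sigma$ increases from $0$ to $1/\pi$ on $[0,\pi]$. For $0<\alpha\le1/\pi$, define the increasing functions
$$w(\alpha)=\sigma^{-1}(\alpha),\qquad \eta(\alpha)=\max_{0\le\theta\le\pi}\Delta_\alpha(\theta).$$
The cost thus lies above its tangent at $\theta=0$ up to the angle $w(\alpha)$, and exceeds it by at most $d_i\eta(\alpha)$.

The product formula for the sine gives $\sin\theta\le\theta(1-\theta^2/\pi^2)$ on $[0,\pi]$. Therefore $\theta/\pi^2\le\sigma(\theta)\le\theta/6$, and
$$w(\alpha)\le\pi^2\alpha,\qquad \eta(\alpha)\le\tfrac{4\pi^4}{27}\alpha^3. \tag{3}$$
Since $\sigma(\theta)=\theta/6+O(\theta^3)$, we also have $w(\alpha)\sim6\alpha$ and $\eta(\alpha)\sim\frac{16}{3}\alpha^3$ as $\alpha\to0$.

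Write $G_\alpha(\theta',\theta)=\Delta_\alpha(\theta')-\Delta_\alpha(\theta)-\Delta_\alpha'(\theta)(\theta'-\theta)$.

**Lemma 1.** *Let $0<\alpha\le1/\pi$ and $\theta_0=\arcsin(2\alpha)$.*

*(a) $\Delta_\alpha$ is strictly convex on $[0,\theta_0]$ and on $[\pi-\theta_0,\pi]$, and strictly concave in between. Moreover, $\theta_0<w(\alpha)$.*

*(b) $G_\alpha(\theta',\theta)=G_\alpha(\pi-\theta',\pi-\theta)$.*

*(c) If $0\le\theta\le\theta_0$ and $\theta\le\theta'\le\pi$, then $G_\alpha(\theta',\theta)\le\Delta_\alpha(\theta')$.*

*Proof.* We have $\Delta_\alpha''=2\alpha-\sin\theta$ and $\Delta_\alpha(0)=\Delta_\alpha'(0)=0$. So $\Delta_\alpha$ and $\Delta_\alpha'$ are positive on $(0,\theta_0]$, which gives (a) and (c). Part (b) holds because $\Delta_\alpha(\pi-\theta)-\Delta_\alpha(\theta)$ is affine. ∎

### B. A Concave Under-Approximation

**Lemma 2.** *In model (1), let $\alpha_i\le\sigma(L_i)$. On each arch there is a continuous concave function $\varphi_i$ that equals $f_i$ at both ends and satisfies*
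$$f_i-d_i\eta(\alpha_i)\le\varphi_i\le f_i.$$

*Proof.* It suffices to treat $\Delta=\Delta_\alpha$ on $[0,L]$ with $\alpha\le\sigma(L)$. Then $L\ge w(\alpha)>\theta_0$, $\Delta(L)\le0$ and $\Delta(\pi)\le0$.

If $L\le\pi-\theta_0$, let $\varphi=\min(\Delta,0)$. Otherwise, let $\varphi=\min(\Delta,0,T)$, where $T$ is the tangent to $\Delta$ at $L$. In the latter case, Lemma 1(b,c) gives
$$\Delta(\theta)-T(\theta)=G_\alpha(\pi-\theta,\pi-L)\le\Delta(\pi-\theta),\qquad 0\le\theta\le L,$$
and in particular $T(0)\ge0$. In both cases, $0\le\Delta-\varphi\le\eta(\alpha)$, and $\varphi=\Delta$ at $0$ and at $L$.

It remains to check concavity. We have $\Delta\ge0$ on a neighborhood of $[0,\theta_0]$ in $[0,L]$. If $T$ is present, then $\Delta\ge T$ on a neighborhood of $[\pi-\theta_0,L]$ in $[0,L]$. On these neighborhoods, $\varphi$ is a minimum of affine functions. Elsewhere $\Delta$ is concave. Thus $\varphi$ is locally concave, hence concave. ∎

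### C. Profitable Moves

We return to a general VPE term. For a nonsingular output $p$ and a point $q$ of the same arch, let
$$D_i(q,p)=f_i(q)-f_i(p)-f_i'(p)(q-p),$$
where $f_i'$ is the right derivative. Concavity of the VPE term gives
$$D_i(q,p)\le a_i(q-p)^2. \tag{4}$$
The following assumption, with parameters $\kappa,W>0$, says that every swing unit can reach a point well below its tangent by a move of bounded size.

**Assumption A$(\kappa,W)$.** *For every unit $i$ and every nonsingular output $p$, there is $q\ne p$ on the same arch such that*
$$\sqrt{a_i}\,|q-p|\le W\qquad\text{and}\qquad D_i(q,p)\le-\kappa a_i(q-p)^2.$$

**Lemma 3.** *In model (1), suppose that $(1+\kappa)\alpha_i\le\sigma(L_i)$ for all $i$. Then A$(\kappa,W)$ holds with*
$$W^2=\max_i\ d_i\alpha_i\,w\bigl((1+\kappa)\alpha_i\bigr)^2. \tag{5}$$

*Proof.* Let $\beta=(1+\kappa)\alpha_i$, and let $\theta,\theta'$ be the angles of $p,q$ on an arch $[0,L]$. Then $w(\beta)\le L$, and
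$$D_i(q,p)+\kappa a_i(q-p)^2=d_iG_\beta(\theta',\theta),\qquad a_i(q-p)^2=d_i\alpha_i(\theta'-\theta)^2.$$
We therefore need $\theta'\ne\theta$ in $[0,L]$ with $|\theta'-\theta|\le w(\beta)$ and $G_\beta(\theta',\theta)\le0$.

Apply Lemma 1 with $\beta$ in place of $\alpha$. If $\theta\le\theta_0$, take $\theta'=w(\beta)$ and use (c). If $\theta\ge\pi-\theta_0$, take $\theta'=\pi-w(\beta)\in[0,\theta)$ and use (b) and (c). In the remaining case $\Delta_\beta$ is concave near $\theta$, and any nearby $\theta'$ will do. ∎

### D. Compensating a Move

The next lemma finds a column of $A$ that can be expressed through all the columns with small coefficients. Identity (6) below is due to Lewis [9], and we include its short proof.

**Lemma 4.** *Let $A_i$, $i\in J$, be finitely many nonzero vectors spanning a space of dimension at most $m$. Let $0<u_i\le\rho$ and $U=\sum_{i\in J}u_i>0$. Then there are $j\in J$ and numbers $g_i$ such that*
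$$A_j=\sum_{i\in J}g_iA_i,\qquad |g_i|\le\frac{mu_i}{U}\ \ \forall i\in J,\qquad \sum_{i\in J}g_i^2\le\frac{m\rho}{U}.$$

*Proof.* Identify the span with $\mathbb R^{m'}$, $m'\le m$, and let $|\cdot|$ be the Euclidean norm. Maximize $\det B$ over the compact set of matrices satisfying $\sum_iu_i|BA_i|\le m'$. A maximizer is invertible and satisfies the constraint with equality. Put $x_i=BA_i$.

By maximality and homogeneity, for every matrix $Z$ and all small $t$,
$$m'\det(I+tZ)^{1/m'}\le\sum_iu_i\,|(I+tZ)x_i|,$$
with equality at $t=0$. Differentiating at $0$ gives $\operatorname{tr}Z=\sum_iu_i\,x_i^TZx_i/|x_i|$ for all $Z$. Hence
$$\sum_iu_i\,\frac{x_ix_i^T}{|x_i|}=I. \tag{6}$$

Choose $j$ with the smallest $|x_j|$. Since $\sum_iu_i|x_i|=m'$, we have $|x_j|\le m/U$. Set $g_i=u_i\,x_i^Tx_j/|x_i|$. Multiplying (6) by $x_j$ gives $x_j=\sum_ig_ix_i$, which is the first claim. The second follows from $|g_i|\le u_i|x_j|$. For the third, (6) and the choice of $j$ give
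$$\sum_ig_i^2=\sum_i\frac{u_i}{|x_i|}\cdot\frac{u_i(x_i^Tx_j)^2}{|x_i|}\le\frac{\rho}{|x_j|}\,|x_j|^2\le\frac{m\rho}{U}.\qquad∎$$

## IV. Optimality Guarantees

We start with $m$ swing units.

**Theorem 5.** *In model (1), suppose that $\alpha_i\le\sigma(L_i)$ for all $i$. Then $E_m$ is at most the sum of the $m$ largest numbers $d_i\eta(\alpha_i)$. In particular,*
$$E_m\le\frac{4\pi^4}{27}\,m\,\max_i\frac{a_i^3}{d_i^2e_i^6}.$$

*Proof.* Let $p^*$ be optimal. For each $i$, choose an arch containing $p_i^*$, and let $\varphi_i$ be given by Lemma 2. Consider the polytope of dispatches $q$ on these arches with $Aq=Ap^*$. The concave function $\sum_i\varphi_i$ attains its minimum over this polytope at a vertex $q$, and $\sum_i\varphi_i(q_i)\le\sum_i\varphi_i(p_i^*)\le\check f$.

At a vertex, at most $m$ coordinates are interior to their arches. For these units, $f_i(q_i)-\varphi_i(q_i)\le d_i\eta(\alpha_i)$. For the others the difference is zero. The last claim follows from (3). ∎

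To exploit further swing units, we need to know where the units of a global optimum $p^*$ lie. Let $r_i$ be $\sqrt{a_i}$ times the distance from $p_i^*$ to the nearest singular point of unit $i$, and let $J=\{i:r_i>0\}$. In the next two proofs we use $\sqrt{a_i}\,p_i$ as the variable. This rescales the columns of $A$ and lets us assume that $a_i=1$.

Call a vector $\delta$ *admissible* if $A\delta=0$, if $\delta_i=0$ for $i\notin J$, and if $p_i^*+\delta_i$ is on the arch of $p_i^*$ for $i\in J$. Then $p^*+t\delta$ is feasible for small $t$ of either sign. By optimality and (4),
$$0\le t\sum_{i\in J}f_i'(p_i^*)\delta_i+t^2\sum_{i\in J}a_i\delta_i^2$$
for all such $t$, so the first sum vanishes. Every admissible $\delta$ therefore satisfies
$$f(p^*+\delta)-\check f=\sum_{i\in J}D_i(p_i^*+\delta_i,\,p_i^*). \tag{7}$$

**Theorem 6.** *Under A$(\kappa,W)$, every global optimum of (2) satisfies*
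$$\sum_{i=1}^n\min(r_i,\rho)\le m(W+\rho)\qquad\text{for all }0<\rho\le\kappa W.$$
*In particular, at most $m(1+W/\rho)$ units have $r_i\ge\rho$.*

*Proof.* Put $u_i=\min(r_i,\rho)$ and $U=\sum_iu_i$, and suppose that $U>m(W+\rho)$. No column $A_i$ with $i\in J$ is zero. Otherwise, making the move of Assumption A with that unit alone would be admissible and would lower the cost, by (7).

Take $j$ and $g$ from Lemma 4. Then
$$|g_i|<\frac{u_i}{W+\rho}\ \ (i\in J),\qquad \sum_{i\in J}g_i^2<\frac{\rho}{W+\rho}\le\frac{\kappa}{1+\kappa}. \tag{8}$$
In particular, $1-g_j>W/(W+\rho)$.

Let $s\ne0$ be the move that Assumption A provides for unit $j$, so that $|s|\le W$. Put $t=s/(1-g_j)$ and
$$\delta_j=s,\qquad \delta_i=-tg_i\quad(i\in J\setminus\{j\}),$$
with $\delta_i=0$ outside $J$. Then $A\delta=t\,(A_j-\sum_ig_iA_i)=0$. Since $|t|<W+\rho$, (8) gives $|\delta_i|\le u_i\le r_i$ for $i\ne j$. Thus $\delta$ is admissible.

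By (7), (4) and Assumption A,
$$f(p^*+\delta)-\check f\le-\kappa s^2+t^2\sum_{i\ne j}g_i^2=t^2\Bigl(\sum_{i\in J}g_i^2-\bigl[g_j^2+\kappa(1-g_j)^2\bigr]\Bigr).$$
The expression in square brackets is at least $\kappa/(1+\kappa)$ for every real $g_j$. By (8), the right-hand side is negative, which contradicts optimality. ∎

We now gather the many small displacements into a few larger ones.

**Theorem 7.** *Under A$(\kappa,W)$, every integer $k\ge2m+m/\kappa$ satisfies*
$$E_k\le W^2\,\frac{m^2(k-m)}{(k-2m)^2}.$$

*Proof.* Take $\rho=mW/(k-2m)$, which is at most $\kappa W$. Let $J_1=\{i:r_i\ge\rho\}$ and $J_0=J\setminus J_1$. Theorem 6 reads
$$\rho|J_1|+\sum_{i\in J_0}r_i\le\rho(k-m). \tag{9}$$

Only the units of $J_0$ will move. For $i\in J_0$, let $y_i$ be the distance of the output from the singular point nearest to $p_i^*$, measured into the arch of $p_i^*$. Thus $y_i=r_i$ at $p^*$. Let $y_i$ range from $0$ to the smaller of $\rho$ and the length of the arch. Impose that $Ap$ and $\sum_{i\in J_0}y_i$ keep their values at $p^*$. These conditions define a polytope that contains $y=r$, and its points correspond to admissible moves.

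By (7), (4) and $y_i^2\le\rho y_i$, the excess cost at a point $y$ of the polytope is at most
$$\sum_{i\in J_0}(y_i-r_i)^2\le\sum_{i\in J_0}(\rho y_i-2r_iy_i+r_i^2).$$
The right-hand side is affine in $y$. At $y=r$, it is at most $\rho\sum_{J_0}r_i\le\rho^2(k-m)$. Some vertex $y$ therefore has excess cost at most $\rho^2(k-m)$, which is the claimed bound.

It remains to count the swing units at this vertex. They belong to three groups:

- the units of $J_1$;
- the units of $J_0$ with $y_i=\rho$, say $N$ of them;
- the units of $J_0$ strictly between their bounds, of which there are at most $m+1$.

Since $\sum_iy_i=\sum_{J_0}r_i$, (9) gives $|J_1|+N\le k-m$. This inequality is strict if the third group is nonempty. In either case there are at most $k$ swing units. ∎

**Corollary 8.** *In model (1), let $k>2m$ and $\lambda=(k-m)/(k-2m)$. If $\lambda\alpha_i\le\sigma(L_i)$ for all $i$, then*
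$$E_k\le\frac{\lambda m^2}{k-2m}\,\max_i\ d_i\alpha_i\,w(\lambda\alpha_i)^2.$$

*Proof.* Apply Lemma 3 and Theorem 7 with $\kappa=m/(k-2m)$. ∎

Units that violate the assumptions can be frozen at their optimal outputs. The results of this section then hold with only the remaining units counted.

## V. Worst Cases and a Benchmark

### A. Case 1: A Ripple That Is Too Weak

The condition in Theorem 5 is necessary for every individual type of unit.

**Proposition 9.** *Consider a unit of type (1) with parameters $\alpha,d,e,L$ such that $\mu:=\alpha-\sigma(L)>0$. For $n$ copies of this unit and one balance constraint, there is a demand at which*
$$E_k\ge dL^2\mu\Bigl(\frac{n\mu}{4\alpha}-k\Bigr)\qquad\text{for all }k.$$

*Proof.* Measure the angle $\theta$ from the left end of the last arch, allowing negative values. Up to an affine function, whose sum over the fleet is fixed by the demand, the cost of a unit is $d(\alpha\theta^2+|\sin\theta|-\theta)$. This is nonnegative on the whole range, and it equals $dL^2\mu$ at $\theta=L$.

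Choose the demand so that the angles sum to $n\tau$, where $\tau=L\mu/(2\alpha)\in(0,L)$. The equal split costs at most $dn\alpha\tau^2$. A unit that is not a swing unit has $\theta\le0$ or $\theta=L$. Hence a dispatch with at most $k$ swing units has at least $n\tau/L-k$ units at $\theta=L$. Subtracting the two costs gives the bound. ∎

### B. Case 2: Islands of Identical Units

Let $\bar E_k(\alpha,d,m)$ be the supremum of $E_k$ over all instances of (1)–(2), with any number of units, in which all ranges consist of whole arches, $\alpha_i\le\alpha$ and $d_i\le d$.

**Theorem 10.**

*(a) If $\alpha>1/\pi$ or $k<m$, then $\bar E_k=+\infty$.*

*(b) If $\alpha\le1/\pi$, then $\bar E_m=md\,\eta(\alpha)$.*

*(c) If $\alpha<1/\pi$, then, as $k/m\to\infty$,*
$$\bar E_k=\bigl(1+O(m/k)\bigr)\,d\alpha\,w(\alpha)^2\,\frac{m^2}{k},$$
*where the implied constant depends only on $\alpha$.*

*Proof.* The case $\alpha>1/\pi$ is Proposition 9. The upper bound in (b) is Theorem 5. The upper bound in (c) is Corollary 8, since $\lambda=1+O(m/k)$ and $w$ is smooth on $(0,1/\pi)$.

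For the lower bounds, let $\alpha\le1/\pi$ and write $w=w(\alpha)$. Take $m$ islands, each with its own balance constraint and with $N$ identical units having parameters $\alpha,d$ and one whole arch. Choose the demands so that the angles on each island sum to $X\in(0,w)$.

Up to a constant, the cost is $d\sum_i\Delta_\alpha(\theta_i)$. Equal splits cost at most $md\alpha X^2/N$, which tends to zero as $N\to\infty$. Since $X<\pi$, the swing units are exactly the units with $\theta_i>0$, and every island has at least one. This completes (a).

For (b), let $X$ maximize $\Delta_\alpha$. With $m$ swing units there is one on each island, and the cost is $md\,\eta(\alpha)$.

For (c), let $c>0$ be the minimum of $\sigma'$ on $[0,w]$, and put
$$\tau=\frac{mw}{k},\qquad C=\frac{4\alpha}{cw},\qquad X=w-C\tau,\qquad \alpha'=\alpha-\frac{C\tau}{6}.$$
Take $k/m$ large enough that $C\tau\le w/2$. Then $\alpha'>0$ by (3). We claim that
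$$\Delta_\alpha(\theta)\ge\alpha'(2\tau\theta-\tau^2),\qquad 0\le\theta\le X. \tag{10}$$
For $\theta\le C\tau$, this follows from $\Delta_\alpha(\theta)\ge\alpha'\theta^2$. For $C\tau\le\theta\le X$, we have $\theta(w-\theta)\ge C\tau w/2$, so
$$\Delta_\alpha(\theta)\ge c\,\theta^2(w-\theta)\ge2\alpha\tau\theta.$$
This proves (10).

Sum (10) over at most $k$ swing units, whose angles add up to $mX$. The cost is at least
$$d\alpha'(2\tau mX-k\tau^2)=d\alpha'\,w\,(w-2C\tau)\,\frac{m^2}{k}.$$
Letting $N\to\infty$ and using $\tau=O(m/k)$ finishes the proof. ∎

The same instances show that no bound on the number of swing units can give exact optimality. If $X\le\arcsin(2\alpha)$, the cost is strictly convex on the feasible set. The equal split is then the only optimum, and all $mN$ units are swing units.

### C. Case 3: The 13-Unit System

The figures below evaluate the bounds; no solver is involved. In the 13-unit system of [11], every unit has $\alpha_i<0.0055$ and $L_i>0.43$, hence $\sigma(L_i)>0.04$. The maxima in Theorem 5 and Corollary 8 are attained by units 4–9. For these units, $(a,d,e)=(0.00324,\,150,\,0.063)$ and $d\alpha^3\approx2.418\times10^{-5}$ \$/h.

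Using $\sigma(\theta)\ge(\theta/6)(1-\theta^2/20)$, we obtain
$$E_1<1.3\times10^{-4}\ \text{\$/h},\qquad E_{102}<10^{-5}\ \text{\$/h}.$$
Both bounds hold at every feasible demand, for any linear coefficients $b_i$, and for any number of copies of the system under one balance constraint.

The first bound is more than a million times smaller than the Shapley–Folkman bound. By the proof of Theorem 10(b), it is essentially attained by a large fleet of copies of unit 4. The gain from extra swing units can thus exceed the tolerance $10^{-5}$ used in [5], although it is far too small to matter in operation.

## VI. Conclusion

For rectified-sine costs with whole arches and linear coupling, the ratio $a/(de^2)$ decides whether valve-point loading is sound. Above $1/\pi$, no fixed number of swing units keeps the loss bounded as the fleet grows. Below $1/\pi$, one swing unit per constraint is optimal up to a term cubic in this ratio, and $k$ swing units reduce the worst-case loss at the exact rate $m^2/k$. A search restricted to valve-point-loaded dispatches, if carried out exactly, therefore comes with an a priori global guarantee.

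Our results do not cover quadratic transmission losses, and $m$ counts all coupling constraints, including those that are slack at the optimum. At the critical ratio $1/\pi$, we have determined the loss for $k=m$ but not its decay with $k$.
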